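\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{An Entropy Selection Principle for the Smoothed Iterative Tikhonov Method in Networked Monotone Hierarchical Games}
\author{Claude}
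\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider merely monotone stochastic aggregative games over networks in which every player leads a private group of followers. The distributed scheme of Lei, Shanbhag, and Chen for these games combines a vanishing Tikhonov weight $\eta_k$ with a vanishing smoothing radius $\mu_k$. We determine which equilibrium it selects. If $\mu_k/\eta_k\to\lambda<\infty$, the iterates converge almost surely to the equilibrium minimizing $\frac12\|x\|^2-\lambda\Ent(x)$, where $\Ent$ is an explicit concave entropy generated by the kinks of the hierarchical costs. This equilibrium can be the one of largest norm. We then obtain three exact conditions on the ratio $\mu_k/\eta_k$. The iterates converge in every game if and only if the ratio has a finite limit. They reach the least-norm equilibrium in every game if and only if it tends to zero, and in every convex potential game if and only if it is bounded. When the ratio tends to infinity, every limit point maximizes the entropy. In this regime, power-law radii still give convergence in semialgebraic games, and in linear-quadratic games the limit is the least-norm maximizer of the entropy. Finally, we compute the selected price in a market game in closed form.
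\end{abstract}

\section{Introduction}
A merely monotone game may have a continuum of Nash equilibria, which can differ in prices and payoffs. One attraction of iterative Tikhonov regularization is that its outcome is known in advance: it is the equilibrium of least norm. Lei, Shanbhag, and Chen \cite[Theorem 1]{LSC} proved this for a fully distributed scheme in stochastic aggregative games.

They also treated games in which each player leads private followers. The resulting cost is nonsmooth and is available only through its values, so it is averaged over a ball of radius $\mu_k$. For this second scheme they bound a gap function at the averaged iterate \cite[Theorem 3]{LSC}. Such a bound cannot distinguish one equilibrium from another. Yet the scheme now contains two vanishing perturbations, and in the experiment of \cite[Section 5.3]{LSC} both are of order $k^{-0.24}$. This paper asks whether the Tikhonov term still decides the outcome.

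\subsection{Prior work on equilibrium selection}

\noindent(i) \emph{Regularization with smoothing.} Iterative Tikhonov schemes for monotone games were developed in \cite{KS,KNS}; see \cite{TK} for payoff-based play and \cite{TH} for recent work on coupled constraints. The results closest to ours are the following. Yousefian, Nedi\'c, and Shanbhag \cite[Proposition 1]{YNS} show that the smoothed Tikhonov trajectory tends to the least-norm solution if $\mu_k/\eta_k\to0$ and the map has a bounded Jacobian near that solution. Cui, Shanbhag, and Staudigl \cite{CSS} prove almost sure convergence of a variance-reduced scheme for hierarchical games by comparison with the unsmoothed Tikhonov trajectory. Combettes and Hirstoaga \cite{CH} couple a Yosida approximation with a viscosity term. In these results the limit is determined by the regularizer alone.

\smallskip
\noindent(ii) \emph{Selection by smoothing.} Selection by vanishing perturbations is a classical theme in optimization \cite{Att}, and smooth penalties are known to select particular dual solutions \cite{ACH}. In discrete choice, random perturbations are dual to generalized entropies \cite{HS}, which can be written as optimal transport values \cite{GS}. Our entropy carries that construction over to subdifferentials. For smooth convex minimization, Zhang et al.\ \cite{Zhang} show that zeroth-order methods favor minimizers whose Hessian has small trace. That effect has order $\mu^2$. The effect found here has order $\mu$ and is absent from minimization problems. Table \ref{tab} compares these results.

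\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|}\hline
Literature & Setting & Ratio $\mu_k/\eta_k$ & Selected point\\\hline
\cite[Theorem 1]{LSC} & networked game & no smoothing & least norm\\\hline
\cite{YNS} & locally smooth map & $\to0$ & least norm\\\hline
\cite{Zhang} & smooth minimization & no regularization & nearly least Hessian trace\\\hline
\cite[Theorem 3]{LSC} & networked, hierarchical & any power law & not identified\\\hline
{\bf This work} & networked, hierarchical & $\to\lambda<\infty$ & minimizer of $\frac12\|x\|^2-\lambda\Ent(x)$\\
 & & $\to\infty$ & limit points maximize $\Ent$\\\hline
\end{tabular}
\caption{Selection results for regularized and smoothed schemes.}\label{tab}
\end{table}

\begin{tcolorbox}
{\bf Questions.}

(I) Which equilibrium is selected when smoothing and regularization have the same order?

(II) For exactly which radii do the iterates converge, and for which is the limit of least norm?

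(III) What is selected when smoothing dominates?
\end{tcolorbox}

\subsection{Outline and contributions}

\noindent{\bf I. A selection principle with exact thresholds.} We attach an entropy to each equilibrium and identify the almost sure limit of the scheme for every finite limiting ratio (Theorem \ref{thm1}). The main device is to retain the whole random gradient generated by smoothing, rather than its mean. In this lifted problem, smoothing becomes a linear perturbation. We deduce necessary and sufficient conditions for convergence and for least-norm selection (Theorem \ref{thm2}).

\smallskip
\noindent{\bf II. Oversmoothed regimes.} Every unbounded ratio leads to nonconvergence in some game. With power-law radii, however, we prove convergence in all semialgebraic games and identify the limit in all linear-quadratic games (Theorem \ref{thm3}).

\smallskip
Section \ref{sec2} formulates the game. Sections \ref{sec3} and \ref{sec4} contain the two sets of results, Section \ref{sec5} the examples, and Section \ref{sec6} some conclusions. The longer proofs are in the appendices.

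\smallskip
{\bf Notations:} $\mathbb{B}_i$ is the Euclidean unit ball of $\R^{m_i}$. We write $\Pi_\X$ and $N_\X$ for the projection onto $\X$ and its normal cone. The letter $C$ denotes a deterministic constant that is independent of $k$ and may change from line to line.

\section{Problem Formulation}\label{sec2}
\subsection{Problem Statement}
Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a nonempty compact convex set $\X_i\subset\R^{m_i}$. Let $\X=\prod_i\X_i\subset\R^n$ and $\sigma(x)=\sum_jh_j(x_j)$. Given the rival strategies, player $i$ solves
\begin{equation}\label{game}
\min_{x_i\in\X_i}\ f_i(x_i,\sigma(x))+D_i(x_i),\qquad D_i(x_i)\triangleq d_i(x_i,y_i(x_i)).
\end{equation}
Here $y_i(x_i)$ is the followers' response, the unique solution of a strongly monotone variational inequality on a closed convex set $\mathcal{Y}_i$. The gradient of the first term with respect to $x_i$ is $\phi_i(x)=F_i(x_i,\sigma(x))$, where
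\[F_i(x_i,z)\triangleq\nabla_1f_i(x_i,z)+\nabla h_i(x_i)\nabla_2f_i(x_i,z).\]
Put $\phi=(\phi_i)_{i=1}^N$, $D(x)=\sum_iD_i(x_i)$, and $A=\phi+N_\X$. The set of Nash equilibria is $\X^*$.

\subsection{Assumptions}
We work in the setting of \cite[Section 4]{LSC}.

\begin{assumption}\label{a1}
(a) The maps $f_i,h_i$ are continuously differentiable, $x_i\mapsto f_i(x_i,\sigma(x))$ is convex on $\X_i$, and $\phi$ is monotone on $\X$.
(b) $F_i(x_i,\cdot)$ is Lipschitz on bounded sets, uniformly in $x_i\in\X_i$.
(c) $D_i$ is convex and $L_0$-Lipschitz on $\X_i+\mu_0\mathbb{B}_i$, where $\mu_0>0$. For $x_i$ in this set, $d_i(x_i,\cdot)$ is $\tilde L_0$-Lipschitz on $\mathcal{Y}_i$.
\end{assumption}

\begin{assumption}\label{a2}
The communication matrices $W_k$ are doubly stochastic with positive diagonals, and their positive entries are bounded away from zero. For some $P$, the union of the graphs of any $P$ consecutive matrices is strongly connected.
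\end{assumption}

In \cite{LSC}, convexity of $D_i$ is stated on $\X_i$. We state it on the enlarged set, as is needed for the smoothed cost to be convex. By infimal convolution with $L_0\|\cdot\|$, we extend $D_i$ to a convex $L_0$-Lipschitz function on $\R^{m_i}$.

A continuous monotone map on $\X$ plus $N_\X$ is maximal monotone \cite[Example 12.48]{RW}. In particular this holds for $A$. The set $\X^*=\{x:0\in A(x)+\partial D(x)\}$ is nonempty because $\X$ is compact. We call $\phi$ \emph{paramonotone} if $\ip{\phi(x)-\phi(x')}{x-x'}=0$ implies $\phi(x)=\phi(x')$. This holds in \emph{convex potential games}, where $\phi$ is the gradient of a convex function on a neighborhood of $\X$.

Let $U=(U_1,\dots,U_N)$ have independent components, with $U_i$ uniform on $\mathbb{B}_i$. For $\mu>0$ the function $D_\mu(x)\triangleq\E D(x+\mu U)$ is convex and continuously differentiable, and
\begin{equation}\label{grad}
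\nabla D_\mu(x)=\E\,\nabla D(x+\mu U),\qquad
\nabla_{x_i}D_\mu(x)=\tfrac{m_i}{\mu}\,\E\big[(D_i(x_i+\mu s_i)-D_i(x_i))s_i\big],
\end{equation}
where $s_i$ is uniform on the unit sphere \cite{FKM}. The gradient $\nabla D(x+\mu U)$ exists almost surely (a.s.) because $U$ has a density.

\section{The Limit of the Smoothed and Regularized Scheme}\label{sec3}
\subsection{The Algorithm}
Algorithm \ref{alg} is Algorithm 2 of \cite{LSC}.\footnote{The directions are drawn from the sphere, as in the derivation of the estimator in \cite{LSC} and as \eqref{grad} requires. The algorithm box there mentions the ball.}

\begin{algorithm}[h]
\caption{Smoothed and regularized distributed scheme \cite{LSC}}\label{alg}
{\it Initialize:} $x_{i,0}\in\X_i$ and $v_{i,0}=h_i(x_{i,0})$. For $k\ge0$, player $i$ performs the following steps.

{\bf Consensus.} Set $\hat v_{i,k}=\sum_j[W_k]_{ij}v_{j,k}$.

{\bf Sampling.} Draw an estimate $q_{i,k}$ of $F_i(x_{i,k},N\hat v_{i,k})$ and a unit vector $s_{i,k}$. Compute approximations $y^+_{i,k},y_{i,k}\in\mathcal{Y}_i$ of $y_i(x_{i,k}+\mu_ks_{i,k})$ and $y_i(x_{i,k})$.

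{\bf Strategy Update.}
\begin{align*}
g_{i,k}&=\tfrac{m_i}{\mu_k}\big(d_i(x_{i,k}+\mu_ks_{i,k},y^+_{i,k})-d_i(x_{i,k},y_{i,k})\big)s_{i,k},\\
x_{i,k+1}&=\Pi_{\X_i}\big[x_{i,k}-\alpha_{i,k}(q_{i,k}+g_{i,k}+\eta_{i,k}x_{i,k})\big],\\
v_{i,k+1}&=\hat v_{i,k}+h_i(x_{i,k+1})-h_i(x_{i,k}).
\end{align*}
\end{algorithm}

\begin{assumption}\label{a3}
Conditionally on the history $\F_k$ before the $k$th sampling step, $q_{i,k}$ is unbiased with variance at most $C$, $s_{i,k}$ is uniform on the sphere, and $y^+_{i,k},y_{i,k}$ have mean-squared errors at most $\epsilon_k$.
\end{assumption}

\begin{assumption}\label{a4}
All parameters are deterministic, and the following hold.

(a) $\alpha_{i,k}=(k+\kappa_i)^{-a}$ and $\eta_{i,k}=(k+\kappa_i')^{-b}$, where $\kappa_i,\kappa_i'>0$, $a>1/2$, $b>0$, and $a+b<1$.

(b) $\mu_k>0$, $\mu_k\to0$, and $0\le\mu_{k-1}-\mu_k\le C\mu_k/k$.

(c) $\sqrt{\epsilon_k}=o(\mu_kk^{-b})$.
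\end{assumption}

Part (a) is the range used in \cite[Theorem 3]{LSC}, and (b) includes all decaying power laws. Part (c) keeps the followers' errors from taking part in the selection. Throughout, we write
\[\alpha_k\triangleq(k+1)^{-a},\qquad\eta_k\triangleq(k+1)^{-b},\qquad\gamma_k\triangleq\alpha_k\eta_k,\qquad\lambda_k\triangleq\mu_k/\eta_k.\]

\subsection{Preliminary Results}
Let $L^2$ be the Hilbert space of square-integrable $\R^n$-valued functions $G$ of $U$, and put $J(G)\triangleq\E\ip GU$.

\begin{definition}[{\bf Entropy of an equilibrium}]\label{def}
The set of lifted equilibria is
\[\cS\triangleq\{(x,G)\in\X\times L^2:\ G\in\partial D(x)\text{ a.s.},\ -\E G\in A(x)\}.\]
The entropy of $x\in\X^*$ is $\Ent(x)\triangleq\max\{J(G):(x,G)\in\cS\}$.
\end{definition}

Since $\partial D(x)$ is closed and convex, $\X^*$ is the projection of $\cS$. A leader whose followers are about to change regime has many subgradients, and $G$ is a lottery over them whose mean supports the equilibrium. The entropy measures how widely this lottery can be spread. It vanishes wherever $D$ is differentiable.

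\begin{lemma}\label{lem1}
Let Assumption \ref{a1} hold.

(a) Suppose $p_j\to x$ in $\X$, $G_j\to G$ weakly in $L^2$, $t_j\to0$, and $e_j\to0$. If $G_j\in\partial D(p_j+t_jU)$ a.s.\ and $e_j-\E G_j\in A(p_j)$, then $(x,G)\in\cS$.

(b) $\cS$ is convex. If $(x,G),(x',G')\in\cS$ and $\bar x\in[x,x']$, then $G,G'\in\partial D(\bar x)$ a.s.

(c) The maximum in Definition \ref{def} is attained. The function $\Ent$ is concave and upper semicontinuous on the compact convex set $\X^*$, and $0\le\Ent\le NL_0$.

(d) If $\phi$ is paramonotone, then $\Ent$ is constant on $\X^*$.
\end{lemma}

\noindent{\bf Proof.} (a) The graph of $A$ is closed, so $-\E G\in A(x)$. Fix $\varepsilon>0$. Since $U$ is bounded and $\partial D$ is upper semicontinuous, $\dist(G_j,\partial D(x))\le\varepsilon$ a.s.\ for large $j$. This condition defines a closed convex subset of $L^2$, so it passes to $G$. Now let $\varepsilon\to0$.

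(b) Put $g=\E G$ and $\nu=-g-\phi(x)\in N_\X(x)$, and define $g',\nu'$ likewise. Then
\begin{equation}\label{four}
0=\ip{\phi(x)-\phi(x')}{x-x'}+\ip\nu{x-x'}+\ip{\nu'}{x'-x}+\E\ip{G-G'}{x-x'}.
\end{equation}
All four terms are nonnegative, so all vanish. The last integrand is the sum of the nonnegative quantities $D(x')-D(x)-\ip G{x'-x}$ and $D(x)-D(x')-\ip{G'}{x-x'}$, which therefore vanish a.s. The supporting affine functions with slopes $G$ and $G'$ thus touch $D$ at both $x$ and $x'$, and hence on $[x,x']$. This proves the second claim.

Let $(x_t,g_t)=(1-t)(x,g)+t(x',g')$ with $t\in[0,1]$. For any $w\in A(z)$, the function $t\mapsto\ip{w+g_t}{z-x_t}$ is affine, because $\ip{g-g'}{x-x'}=0$. It is nonnegative at $0$ and $1$, and so on $[0,1]$. Maximality of $A$ gives $-g_t\in A(x_t)$. Hence $\cS$ is convex.

(c) The set $\cS$ is bounded, and by (a) it is weakly sequentially compact. It is also convex, and $J$ is linear and continuous. This gives everything except the bounds. These follow from $\ip GU\le NL_0$ and from $J(G)=0$ for constant $G$.

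(d) In \eqref{four} we now have $\phi(x)=\phi(x')$. Also $\ip\nu{x-x'}=0$ gives $\nu\in N_\X(x')$. With (b), this shows $(x',G)\in\cS$. Thus $\Ent(x')\ge\Ent(x)$ for all $x,x'\in\X^*$. \hfill$\blacksquare$

\medskip
By Lemma \ref{lem1}(c), we may define, for $0\le\lambda<\infty$,
\begin{equation}\label{xlam}
x^*(\lambda)\triangleq\argmin_{x\in\X^*}\big\{\tfrac12\|x\|^2-\lambda\Ent(x)\big\},\qquad
\X^*_\infty\triangleq\argmax_{x\in\X^*}\Ent(x),\qquad
x^*(\infty)\triangleq\argmin_{x\in\X^*_\infty}\|x\|.
\end{equation}
Thus $x^*(0)$ is the least-norm equilibrium. Adding the strong convexity inequalities for two finite values $\lambda,\lambda'$ gives
\begin{equation}\label{cont}
\|x^*(\lambda)-x^*(\lambda')\|^2\le(\lambda-\lambda')\big(\Ent(x^*(\lambda))-\Ent(x^*(\lambda'))\big)\le NL_0|\lambda-\lambda'|.
\end{equation}

The smoothed and regularized game at time $k$ is described by
\[V_k(x)\triangleq\phi(x)+\nabla D_{\mu_k}(x)+\eta_kx,\qquad T_k\triangleq V_k+N_\X.\]
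The operator $T_k$ is maximal monotone and $\eta_k$-strongly monotone. We denote its unique zero by $z_k$. The next result locates its approximate zeros.

\begin{proposition}\label{prp1}
Let Assumptions \ref{a1} and \ref{a4} hold, and let $e_k\in T_k(p_k)$ with $\|e_k\|=o(\mu_k+\eta_k)$. Put $G_k=\nabla D(p_k+\mu_kU)$. Along any subsequence on which $\lambda_k\to\lambda\in[0,\infty]$, the following hold.

(a) If $\lambda<\infty$, then $p_k\to x^*(\lambda)$.

(b) If $\lambda=\infty$, every weak limit point of $(p_k,G_k)$ maximizes $J$ over $\cS$. Hence $\dist(p_k,\X^*_\infty)\to0$.
\end{proposition}

\noindent{\bf Proof.} By \eqref{grad}, $e_k-\eta_kp_k-\E G_k\in A(p_k)$. Let $(x,G)\in\cS$. Monotonicity of $A$ and of $\partial D$ gives
\[\ip{e_k-\eta_kp_k-\E G_k+\E G}{p_k-x}\ge0,\qquad\E\ip{G_k-G}{p_k+\mu_kU-x}\ge0.\]
When these are added, the terms containing $\E G_k-\E G$ cancel, leaving
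\begin{equation}\label{key}
\eta_k\ip{p_k}{p_k-x}\le\mu_k\big(J(G_k)-J(G)\big)+C\|e_k\|.
\end{equation}
The sequence $(p_k,G_k)$ is bounded. By Lemma \ref{lem1}(a), any weak limit point $(\bar x,\bar G)$ of the subsequence lies in $\cS$. If $\lambda=\infty$, dividing \eqref{key} by $\mu_k$ gives $J(\bar G)\ge J(G)$, which proves (b). If $\lambda<\infty$, divide by $\eta_k$ and choose $G$ with $J(G)=\Ent(x)$. Then
\[\tfrac12\|\bar x\|^2-\tfrac12\|x\|^2\le\ip{\bar x}{\bar x-x}\le\lambda\big(J(\bar G)-J(G)\big)\le\lambda\big(\Ent(\bar x)-\Ent(x)\big)\]
for all $x\in\X^*$. Therefore $\bar x=x^*(\lambda)$. \hfill$\blacksquare$

\medskip
The usual analysis compares $x_k$ with $z_k$, which requires $z_k$ to move slowly. To avoid any restriction on $\lambda_k$, we compare $x_k$ with the deterministic implicit sequence
\begin{equation}\label{implicit}
p_0\in\X,\qquad p_{k+1}=(I+\alpha_kT_k)^{-1}p_k,\qquad e_k\triangleq\frac{p_k-p_{k+1}}{\alpha_k}\in T_k(p_{k+1}).
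\end{equation}
Comparison with implicit steps and estimates of their velocity are familiar tools for monotone evolutions \cite{PS,BN}. The additional ingredient here is a second-order bound on the effect of changing the radius (Lemma \ref{lem3}). The next proposition is proved in Appendix \ref{appA}.

\begin{proposition}\label{prp2}
Let Assumptions \ref{a1}--\ref{a4} hold. Then

(a) $\|e_k\|^2=o\big(\eta_k(\mu_k+\eta_k)\big)$, and in particular $p_{k+1}-p_k\to0$;

(b) $x_k-p_k\to0$ a.s.;

(c) $\|p_{k+1}-z_k\|\le(1+\gamma_k)^{-1}\|p_k-z_k\|$.
\end{proposition}

\subsection{Main Results}

\begin{theorem}[{\bf Selection principle}]\label{thm1}
Let Assumptions \ref{a1}--\ref{a4} hold. With probability one, the iterates of Algorithm \ref{alg} have the following properties.

(i) $x_k-x^*(\lambda_k)\to0$ along every subsequence on which $\lambda_k$ is bounded. In particular,
\[\frac{\mu_k}{\eta_k}\to\lambda<\infty\qquad\Longrightarrow\qquad x_k\to\argmin_{x\in\X^*}\big\{\tfrac12\|x\|^2-\lambda\Ent(x)\big\}.\]

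(ii) $\dist(x_k,\X^*_\infty)\to0$ along every subsequence on which $\lambda_k\to\infty$.
\end{theorem}

\noindent{\bf Proof.} By Proposition \ref{prp2}(a), Proposition \ref{prp1} applies to the sequence $\{p_{k+1}\}$ of \eqref{implicit}. Also $x_k-p_{k+1}\to0$ on one event of probability one. This gives (ii), and it gives $x_k\to x^*(\lambda)$ along any subsequence with $\lambda_k\to\lambda<\infty$. Every bounded subsequence of $\{\lambda_k\}$ has a convergent subsequence, so (i) follows from \eqref{cont}. \hfill$\blacksquare$

\medskip
In the next theorem, ``every game'' ranges over all games, networks, oracles, and offsets $\kappa_i,\kappa_i'$ allowed by our assumptions.

\begin{theorem}[{\bf Exact conditions on the radii}]\label{thm2}
Fix $a,b,\{\mu_k\},\{\epsilon_k\}$ as in Assumption \ref{a4}.

(i) $\{x_k\}$ converges a.s.\ in every game if and only if $\mu_k/\eta_k$ has a finite limit.

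(ii) $x_k\to x^*(0)$ a.s.\ in every game if and only if $\mu_k/\eta_k\to0$.

(iii) $x_k\to x^*(0)$ a.s.\ in every game with paramonotone $\phi$ if and only if $\mu_k/\eta_k$ is bounded. The same equivalence holds for convex potential games.
\end{theorem}

\noindent{\bf Proof.} Sufficiency follows from Theorem \ref{thm1}(i) and, for (iii), from Lemma \ref{lem1}(d). If $\{\lambda_k\}$ is unbounded, Proposition \ref{prp3} below gives a game with $\phi=0$ in which $\{x_k\}$ a.s.\ fails to converge. All three properties then fail. Suppose $\{\lambda_k\}$ is bounded, and consider the game of Section \ref{sec51}, in which $\lambda\mapsto x^*(\lambda)$ is injective. By Theorem \ref{thm1}, each limit point $\lambda$ of $\{\lambda_k\}$ yields the limit point $x^*(\lambda)$ of $\{x_k\}$. Convergence therefore forces $\{\lambda_k\}$ to have a single limit point, and least-norm selection forces it to be zero. \hfill$\blacksquare$

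\begin{remark}
The exponents in the proof of \cite[Corollary 4]{LSC} satisfy Assumption \ref{a4} and give $\lambda=0$. With those parameters, the last iterate thus converges a.s.\ to the least-norm equilibrium. The sequences of the experiment in \cite[Section 5.3]{LSC} give $\lambda=1$. The Cournot model used there is a convex potential game, so the entropy has no effect on it. In Section \ref{sec51}, the same sequences can select the equilibrium of largest norm.
\end{remark}

\begin{remark}
Inequality \eqref{key} also holds when $\nabla D$ is replaced by any continuous monotone map on a neighborhood of $\X$. In that case $J(G)=0$ and $J(G_k)\to0$ by uniform continuity. Hence the least-norm conclusion of \cite[Proposition 1]{YNS} holds whenever $\mu_k/\eta_k$ is bounded, with no differentiability assumption.
\end{remark}

\section{Extension to Oversmoothed Regimes}\label{sec4}
When $\lambda_k\to\infty$, Theorem \ref{thm1} confines the limit points to $\X^*_\infty$, but Theorem \ref{thm2} shows that convergence requires more structure.

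We call the game \emph{semialgebraic} if $\X$, $\phi|_\X$, and the restriction of each $D_i$ to some neighborhood of $\X_i$ are semialgebraic. We call it \emph{linear-quadratic} if $\X$ is a polytope, $\phi$ is affine, and each $D_i$ agrees near $\X_i$ with a convex piecewise linear-quadratic function. Under Assumption \ref{a1}, the last condition holds when $d_i$ is quadratic and the followers solve a variational inequality, affine in $(x_i,y_i)$, on a polyhedron. Indeed, $y_i(\cdot)$ is then piecewise affine.

\begin{theorem}[{\bf Selection under oversmoothing}]\label{thm3}
Let Assumptions \ref{a1}--\ref{a4} hold with $\mu_k=\mu_0(k+1)^{-d}$ and $0<d<b$.

(i) In a semialgebraic game, $\{x_k\}$ converges a.s.\ to a deterministic point of $\X^*_\infty$. This point does not depend on the initialization, the network, or the steplengths.

(ii) In a linear-quadratic game, this point is $x^*(\infty)$.
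\end{theorem}

The proof is in Appendix \ref{appB}. Together with Theorem \ref{thm1} and Lemma \ref{lem1}(d), it settles all power laws for linear-quadratic games.

\begin{corollary}
Let Assumptions \ref{a1}--\ref{a4} hold with $\mu_k=\mu_0(k+1)^{-d}$ and $d>0$. In a linear-quadratic game, almost surely,
\[\lim_{k\to\infty}x_k=\begin{cases}x^*(0),&d>b,\\x^*(\mu_0),&d=b,\\x^*(\infty),&d<b.\end{cases}\]
If $\phi$ is also paramonotone, the limit is the least-norm equilibrium for every $d>0$.
\end{corollary}

\section{Examples}\label{sec5}
\subsection{A Market with an Indeterminate Price}\label{sec51}
A producer chooses an output $x_1\in[0,2]$. The first unit is free. A follower supplies the excess
\[y_1(x_1)=\argmin_{y\ge0}\tfrac12(y-x_1+1)^2=(x_1-1)_+\]
at unit cost, so $D_1(x_1)=(x_1-1)_+$. An auctioneer facing a unit demand chooses a price $x_2\in[0,1]$, and $D_2=0$. With $\sigma=x_1+x_2$, let
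\[f_1=-x_1(\sigma-x_1),\qquad f_2=x_2(\sigma-x_2-1),\qquad\text{so that}\qquad\phi(x)=(-x_2,\ x_1-1).\]
This map is monotone. If $x_1<1$, the auctioneer sets the highest price, at which the producer wants $x_1\ge1$. If $x_1>1$, the price is zero and the producer wants $x_1\le1$. At $x_1=1$ both players are optimal at every price. Hence $\X^*=\{1\}\times[0,1]$.

At the equilibrium $(1,\pi)$, a lifted equilibrium has $G=(G_1,0)$ with $G_1\in[0,1]$ and $\E G_1=\pi$. The value $\E[G_1U_1]$ is largest when $G_1$ is the indicator of $\{U_1>1-2\pi\}$. Therefore
\[\Ent(1,\pi)=\pi(1-\pi),\qquad x^*(\lambda)=\Big(1,\ \frac{\lambda}{1+2\lambda}\Big),\qquad x^*(\infty)=\big(1,\tfrac12\big).\]
The selected price is $0$ when $\mu_k=o(\eta_k)$, is $1/3$ when $\mu_k=\eta_k$, and is $1/2$ when $\eta_k=o(\mu_k)$. If the price is capped at $1/3$, the same calculation shows that $\mu_k=\eta_k$ selects the equilibrium of \emph{largest} norm.

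Note that $D_\mu-D=\mu/4$ at every equilibrium of this game. The selection therefore cannot be found by expanding the smoothed cost on $\X^*$, as one does for flat minima. Smoothing the producer's cost changes the limiting strategy of the \emph{other} player.

\subsection{Nonconvergence for Unbounded Ratios}
The following construction is in the spirit of the zigzagging central paths of \cite{GGK}.

\begin{proposition}\label{prp3}
Let Assumption \ref{a4} hold with $\{\lambda_k\}$ unbounded. There is a one-player game satisfying Assumption \ref{a1}, with $\phi=0$ and $\X^*=\{0\}\times[1,2]$, in which a.s.\ every equilibrium is a limit point of $\{x_k\}$.
\end{proposition}

\noindent{\bf Proof.} Let $\X=[-1,1]\times[1,2]$ and $f_1=0$. Write $U=(U',U'')$ and $\rho=\mathbb{P}(|U'|>1/2)>0$. Choose integers $k_1<k_1'<k_2<k_2'<\cdots$ successively so that $\mu_{k_1}\le1/2$ and, with $r_j\triangleq\mu_{2k_j}$,
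\[2^{-j}\rho\,r_j/6>2\eta_{k_j},\qquad\mu_{k_j'}\le r_j/12,\qquad r_{j+1}<\eta_{2k_j'}.\]
This is possible because $\mu_k\to0$ and $\mu_{2k}/\eta_k$ is unbounded. The latter follows from $\lambda_{k+1}/\lambda_k\to1$ and $\eta_{2k}\ge2^{-b}\eta_k$. Define
\[D(s,t)=\sum_{j\ge1}2^{-j}\big(|s|-r_jt/6\big)_+.\]
This function is convex and Lipschitz on $\R^2$. It has the form \eqref{game}, with a follower minimizing $\frac12(y-D(x))^2$ and $d_1(x,y)=y$. Since $r_j\to0$, we have $\X^*=\{0\}\times[1,2]$.

By symmetry, $z_k=(0,t_k)$, where $t_k$ minimizes $D_{\mu_k}(0,t)+\eta_kt^2/2$ on $[1,2]$. We have
\[R_k(t)\triangleq-\partial_tD_{\mu_k}(0,t)=\sum_{l\ge1}2^{-l}\,\frac{r_l}6\ \mathbb{P}\Big(\mu_k|U'|>\frac{r_l}6(t+\mu_kU'')\Big).\]
For $k\ge k_1$ and $t\in[1,2]$, we have $t+\mu_kU''\in[1/2,3]$. So the $l$th probability is at least $\rho$ if $\mu_k\ge r_l$, and is zero if $\mu_k\le r_l/12$. There are two consequences.
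\begin{itemize}
\item If $k_j\le k\le2k_j$, the $j$th term gives $R_k(t)>2\eta_{k_j}\ge\eta_kt$. Thus $t_k=2$.
\item If $k_j'\le k\le2k_j'$, the first $j$ terms vanish and $R_k(t)\le r_{j+1}<\eta_kt$. Thus $t_k=1$.
\end{itemize}
Since $\sum_{l=k}^{2k-1}\gamma_l\to\infty$, Proposition \ref{prp2}(c) gives $p_{2k_j}\to(0,2)$ and $p_{2k_j'}\to(0,1)$. The increments of $\{p_k\}$ vanish, so every value in $[1,2]$ is a limit point of its second coordinate. Its first coordinate tends to zero by Propositions \ref{prp1} and \ref{prp2}(a). Proposition \ref{prp2}(b) completes the proof. \hfill$\blacksquare$

\begin{remark}
Theorem \ref{thm3}(ii) does not extend to semialgebraic games for any $d<b$. On the same set $\X$, take $\mu_0<1$ and $D(s,t)=|s|^{1+r}/t^r$, where $r>0$ is rational and $(1+r)d<b$. Then $-\partial_tD_{\mu_k}(0,t)$ is at least a positive multiple of $\mu_k^{1+r}$, so $z_k=(0,2)$ for large $k$. Hence $x_k\to(0,2)$, whereas $x^*(\infty)=(0,1)$.
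\end{remark}

\section{Conclusions}\label{sec6}
In hierarchical monotone games, the smoothing radius takes part in choosing the equilibrium. Its ratio to the Tikhonov weight sets a trade-off between the norm and an entropy of the equilibrium subgradients. This ratio also determines exactly when convergence and least-norm selection can be guaranteed. Two questions are not settled here: a formula for the limit in general oversmoothed semialgebraic games, and the effect of follower errors too large for Assumption \ref{a4}(c).

\appendix
\section{Proof of Proposition \ref{prp2}}\label{appA}
We need a standard fact about recursions and an estimate comparing two radii.

\begin{lemma}\label{lem2}
Suppose that, for large $k$, $u_k\ge0$, $c_k\in(0,1]$, and $u_{k+1}\le(1-c_k)u_k+o(c_k)+\nu_k$. If $\sum c_k=\infty$ and $\sum\nu_k$ converges, then $u_k\to0$.
\end{lemma}

\noindent{\bf Proof.} The sequence $\tilde u_k=u_k+\sum_{j\ge k}\nu_j$ satisfies $\tilde u_{k+1}\le(1-c_k)\tilde u_k+o(c_k)$. For each $\varepsilon>0$ we eventually have $(\tilde u_{k+1}-\varepsilon)_+\le(1-c_k)(\tilde u_k-\varepsilon)_+$. Hence $\limsup u_k=\limsup\tilde u_k\le\varepsilon$. \hfill$\blacksquare$

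\begin{lemma}\label{lem3}
For $0<\mu\le\mu'$ and $x,x'\in\R^n$,
\[\ip{\nabla D_{\mu'}(x')-\nabla D_\mu(x)}{x'-x}\ge-\frac{nL_0}4\,\frac{(\mu'-\mu)^2}\mu.\]
\end{lemma}

\noindent{\bf Proof.} Both sides add over players, so assume $N=1$. Mollification preserves convexity and the Lipschitz constant, and the mollified gradients converge boundedly almost everywhere. By \eqref{grad}, we may therefore assume that $D$ is smooth. Put $u=x'-x$, $\delta=\mu'-\mu$, and $M_t=\nabla^2D(x+tu+(\mu+t\delta)U)\succeq0$ for $t\in[0,1]$. Completing the square gives
\[\frac{d}{dt}\ip{\nabla D_{\mu+t\delta}(x+tu)}u=\E\big[u^TM_t(u+\delta U)\big]\ge-\frac{\delta^2}4\E[U^TM_tU]\ge-\frac{\delta^2}4\E[\operatorname{tr}M_t].\]
The last expectation is the average of the Laplacian of $D$ over a ball of radius $\mu+t\delta$. By the divergence theorem it is at most $nL_0/(\mu+t\delta)\le nL_0/\mu$. Integrate over $t$. \hfill$\blacksquare$

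\medskip
\noindent{\bf Proof of (a).} We have $e_k\in T_k(p_{k+1})$, $e_{k-1}\in T_{k-1}(p_k)$, and $p_{k+1}-p_k=-\alpha_ke_k$. Monotonicity of $A$, Lemma \ref{lem3}, and Assumption \ref{a4} yield
\begin{align*}
\ip{e_k-e_{k-1}}{p_{k+1}-p_k}&\ge\ip{\eta_kp_{k+1}-\eta_{k-1}p_k}{p_{k+1}-p_k}-C\mu_k/k^2\\
&\ge\eta_k\alpha_k^2\|e_k\|^2-C\eta_k\alpha_k\|e_k\|/k-C\mu_k/k^2\\
&\ge\tfrac12\eta_k\alpha_k^2\|e_k\|^2-C(\mu_k+\eta_k)/k^2.
\end{align*}
The left side is at most $\frac{\alpha_k}2(\|e_{k-1}\|^2-\|e_k\|^2)$. Thus
\[(1+\gamma_k)\|e_k\|^2\le\|e_{k-1}\|^2+\frac{C(\mu_k+\eta_k)}{k^2\alpha_k}.\]
Let $w_k=\eta_k(\mu_k+\eta_k)$ and $u_k=\|e_k\|^2/w_k$. Since $w_{k-1}/w_k\le1+C/k$,
\[(1+\gamma_k)u_k\le(1+C/k)u_{k-1}+C\gamma_k/(k\gamma_k)^2.\]
Because $a+b<1$, we have $k\gamma_k\to\infty$. Hence $u_k\le(1-\gamma_k/2)u_{k-1}+o(\gamma_k)$ for large $k$, and Lemma \ref{lem2} gives $u_k\to0$.

\medskip
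\noindent{\bf Proof of (b).} We first bound the consensus error, following \cite{KNS2,LSC}. Let $\Phi(k,l)=W_k\cdots W_l$. By \cite[Proposition 1]{NO}, $|[\Phi(k,l)]_{ij}-1/N|\le C\beta^{k-l}$ for some $\beta\in(0,1)$. Unrolling the updates gives
\[\hat v_{i,k}=\sum_j[\Phi(k,0)]_{ij}h_j(x_{j,0})+\sum_{l=1}^k\sum_j[\Phi(k,l)]_{ij}\big(h_j(x_{j,l})-h_j(x_{j,l-1})\big).\]
Replacing each matrix entry by $1/N$ produces $\sigma(x_k)/N$. Therefore
\begin{equation}\label{cons}
\|N\hat v_{i,k}-\sigma(x_k)\|\le C\beta^k+C\sum_{l=1}^k\beta^{k-l}\|x_l-x_{l-1}\|\le C.
\end{equation}
In particular, $F_i(x_{i,k},N\hat v_{i,k})$ is bounded.

With exact follower responses, $g_{i,k}$ would have norm at most $m_iL_0$ and, by \eqref{grad}, conditional mean $\nabla_{x_i}D_{\mu_k}(x_k)$. Inexactness changes it by a vector whose conditional root mean square is at most $2m_i\tilde L_0\sqrt{\epsilon_k}/\mu_k$. So the bias $\theta_k\triangleq\E[g_k|\F_k]-\nabla D_{\mu_k}(x_k)$ satisfies
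\[\|\theta_k\|\le C\sqrt{\epsilon_k}/\mu_k=o(\eta_k).\]
Moreover, the vectors
\[\omega_{i,k}\triangleq q_{i,k}+g_{i,k}+\eta_{i,k}x_{i,k},\qquad\zeta_k\triangleq q_k+g_k-\E[q_k+g_k|\F_k]\]
have bounded second moments. Hence $\E\|x_{k+1}-x_k\|^2\le C\alpha_k^2$. Minkowski's inequality in \eqref{cons} then gives $\E\|N\hat v_{i,k}-\sigma(x_k)\|^2\le C\alpha_k^2$. Define
\[r_{i,k}\triangleq(\alpha_{i,k}/\alpha_k-1)\omega_{i,k}+(\eta_{i,k}-\eta_k)x_{i,k}+F_i(x_{i,k},N\hat v_{i,k})-\phi_i(x_k).\]
The two scalar coefficients are $\mathcal{O}(1/k)$, so $\E\|r_k\|^2\le C\alpha_k^2$. The two recursions now read
\[x_{k+1}=\Pi_\X\big[x_k-\alpha_k(V_k(x_k)+\zeta_k+\theta_k+r_k)\big],\qquad p_{k+1}=\Pi_\X\big[p_k-\alpha_kV_k(p_{k+1})\big].\]

Put $\Delta_k=x_k-p_k$. The maps $V_k$ are uniformly bounded on $\X$, so $\|p_{k+1}-p_k\|\le C\alpha_k$. By strong monotonicity,
\[\ip{\Delta_k}{V_k(x_k)-V_k(p_{k+1})}\ge\eta_k\|x_k-p_{k+1}\|^2-C\alpha_k\ge\eta_k\|\Delta_k\|^2-C\alpha_k.\]
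Since the projection is nonexpansive, we obtain
\[\|\Delta_{k+1}\|^2\le(1-2\gamma_k)\|\Delta_k\|^2+C\alpha_k\|\theta_k\|+\nu_k,\]
where
\[\nu_k=-2\alpha_k\ip{\Delta_k}{\zeta_k}+C\alpha_k\|r_k\|+C\alpha_k^2\big(1+\|\zeta_k\|^2+\|r_k\|^2\big).\]
As $\sum\alpha_k^2<\infty$, the first terms are the increments of a martingale bounded in mean square. The other terms are nonnegative with summable expectations. So $\sum\nu_k$ converges a.s. Finally $\alpha_k\|\theta_k\|=o(\gamma_k)$, and Lemma \ref{lem2} gives $\Delta_k\to0$ a.s.

\medskip
\noindent{\bf Proof of (c).} The resolvent $(I+\alpha_kT_k)^{-1}$ fixes $z_k$ and is $(1+\gamma_k)^{-1}$-Lipschitz. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm3}}\label{appB}

\noindent{\bf Proof of (i).} We use o-minimality, as was done for central paths in \cite{GP}. Two published facts are needed.
\begin{itemize}
\item The structure $\R_{\rm an,exp}$ is o-minimal. It contains the semialgebraic sets and the real powers, and it is closed under first-order definitions. Every definable real function on a half-line is eventually monotone \cite{DM}.
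\item The volume of the fibers of a bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. It is therefore definable in $\R_{\rm an,exp}$ \cite{CLR}.
\end{itemize}
For a large constant $M$, small $\mu$, and $x_i\in\X_i$, the number $M+\E D_i(x_i+\mu U_i)$ is a fixed multiple of the volume of
\[\{(u,r):\ u\in\mathbb{B}_i,\ -M\le r\le D_i(x_i+\mu u)\}.\]
So $(x,\mu)\mapsto D_\mu(x)$ is definable for $x\in\X$ and small $\mu>0$. For large real $t$, let $z(t)$ be the unique $z\in\X$ satisfying
\[\ip{\phi(z)+t^{-b}z}{x-z}+D_{\mu_0t^{-d}}(x)-D_{\mu_0t^{-d}}(z)\ge0\qquad\forall x\in\X.\]
This curve is definable and bounded, and $z_k=z(k+1)$. Its coordinates are eventually monotone, so $\sum_k\|z_{k+1}-z_k\|<\infty$. Thus $z_k$ converges to some $\bar x$, which lies in $\X^*_\infty$ by Proposition \ref{prp1}. By Proposition \ref{prp2}(c),
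\[\|p_{k+1}-z_{k+1}\|\le(1+\gamma_k)^{-1}\|p_k-z_k\|+\|z_{k+1}-z_k\|.\]
Lemma \ref{lem2} and Proposition \ref{prp2}(b) give $x_k\to\bar x$ a.s. The point $\bar x$ depends only on the game and on $\mu_0,d,b$. \hfill$\blacksquare$

\medskip
Part (ii) rests on two lemmas. The first holds in every game satisfying Assumption \ref{a1}.

\begin{lemma}\label{lem4}
All maximizers $(x,G)$ of $J$ over $\cS$ have the same second component, denoted by $G_\infty$.
\end{lemma}

\noindent{\bf Proof.} Let $(x,G)$ and $(x',G')$ be maximizers. Their midpoint $(\bar x,\bar G)$ is one as well. Let $K$ be the closed convex hull of the supports of the laws of $G$ and $G'$. By Lemma \ref{lem1}(b), $K\subset\partial D(\bar x)$. The point $\bar g=\E\bar G$ lies in the relative interior of $K$, since any hyperplane supporting $K$ at $\bar g$ must contain both supports.

For $g\in K$, define the finite concave function
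\[\psi(g)=\sup\{J(\tilde G):\ \tilde G\in K\text{ a.s.},\ \E\tilde G=g\}.\]
Any $K$-valued $\tilde G$ with mean $\bar g$ gives $(\bar x,\tilde G)\in\cS$. Hence $\psi(\bar g)=J(\bar G)$. Let $c$ be a supergradient of $\psi$ at $\bar g$. For every $K$-valued $\tilde G$,
\[\E\ip{\tilde G}{U-c}\le\E\ip{\bar G}{U-c}=\tfrac12\E\ip G{U-c}+\tfrac12\E\ip{G'}{U-c}.\]
The support function of $K$ is differentiable almost everywhere, and $U$ has a density. So $\ip\cdot{U-c}$ a.s.\ has a unique maximizer on $K$, namely the gradient of the support function at $U-c$. Taking $\tilde G$ to be this maximizer forces $G=G'=\tilde G$ a.s. \hfill$\blacksquare$

\begin{lemma}\label{lem5}
Let $Q$ be a convex subset of the graph of a monotone operator $B$. If $(\bar x,\bar w)\in Q$ and $\bar w\in B(\bar x+u)$, then $\ip{w-\bar w}u\le0$ for all $(z,w)\in Q$.
\end{lemma}

\noindent{\bf Proof.} For $t\in(0,1]$, apply monotonicity to $(\bar x+t(z-\bar x),\bar w+t(w-\bar w))$ and $(\bar x+u,\bar w)$. This gives $\ip{w-\bar w}{t(z-\bar x)-u}\ge0$. Let $t\to0$. \hfill$\blacksquare$

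\medskip
\noindent{\bf Proof of (ii).} The game is semialgebraic, so $z_k\to\bar x\in\X^*_\infty$ and $x_k\to\bar x$ a.s. Put $\bar g_k=\nabla D_{\mu_k}(z_k)$ and $g=\E G_\infty$. Proposition \ref{prp1}(b) and Lemma \ref{lem4} give $\bar g_k\to g$. Fix $x\in\X^*_\infty$ and let $u=x-\bar x$. Both $(\bar x,G_\infty)$ and $(x,G_\infty)$ lie in $\cS$, so
\begin{equation}\label{common}
-g\in A(\bar x)\cap A(x),\qquad g\in\partial D(\bar x)\cap\partial D(x),\qquad D(x)-D(\bar x)=\ip gu.
\end{equation}
Only points near $\X$ matter below, so we replace $D$ by the convex piecewise linear-quadratic function with which it agrees there. The subdifferential of such a function has a graph that is a finite union of polyhedra \cite[Proposition 12.30]{RW}. This applies to $\partial D$ and to $N_\X$, and therefore also to $A$.

The points $(z_k,-\bar g_k-\eta_kz_k)$ lie in the graph of $A$ and tend to $(\bar x,-g)$. For large $k$, any of the finitely many closed pieces that contains the $k$th point also contains the limit. Lemma \ref{lem5} and \eqref{common} then give
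\begin{equation}\label{last}
\eta_k\ip{z_k}u\ge\ip{g-\bar g_k}u\qquad\text{for large }k.
\end{equation}

We claim that $\ip wu\le\ip gu$ for all $w\in\partial D(z)$ and all $z$ near $\bar x$. Otherwise there are points $(\xi_j,w_j)$ in a single piece $Q$ of the graph of $\partial D$, with $\xi_j\to\bar x$ and $\ip{w_j}u>\ip gu$. Passing to a subsequence, $w_j\to\bar w$ with $(\bar x,\bar w)\in Q$. By \eqref{common},
\[\ip{\bar w}u\ge\ip gu=D(x)-D(\bar x)\ge\ip{\bar w}u.\]
Equality holds throughout, and hence $\bar w\in\partial D(x)$. Lemma \ref{lem5} now gives $\ip{w_j}u\le\ip{\bar w}u=\ip gu$, a contradiction.

Applying the claim at $z=z_k+\mu_kU$ and taking expectations gives $\ip{\bar g_k}u\le\ip gu$ for large $k$. By \eqref{last}, $\ip{z_k}u\ge0$ for large $k$. In the limit, $\ip{\bar x}{x-\bar x}\ge0$. This holds for every $x\in\X^*_\infty$, so $\bar x=x^*(\infty)$. \hfill$\blacksquare$

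\end{document}
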